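\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rs}{\mathbb{R}}
\newcommand{\Ts}{\mathbb{T}}
\newcommand{\Sm}{\mathbb{S}_+^m(\Ts)}
\newcommand{\Pm}{\mathcal{P}_m}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ic}{\mathcal{I}}

\begin{document}

\title{Rational approximations of multichannel spectral densities:\\ the Alpha divergence with a matrix prior}
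\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zorzi proved that the scalar spectral density which matches a given state covariance and is closest to a rational prior, in the Alpha divergence with $\alpha=1-1/\nu$, is rational for every integer $\nu\geq1$. For several channels and an arbitrary matrix prior, such a result has been available only for $\nu=2$. We obtain it for every $\nu\geq2$. We construct a matrix divergence which equals the Alpha divergence on commuting arguments and always gives a unique rational solution. Our bound on its McMillan degree is linear in $\nu$ and reduces to Zorzi's bound for one channel. The range $\nu\geq2$ is exact: no smooth, unitarily invariant matrix extension of the Kullback--Leibler criterion $\nu=1$ with positive definite Hessian gives solutions of bounded degree. Finally, for a suitable choice of our divergences, the solutions converge uniformly, at rate $1/\nu$, to the matrix solution of minimum discrimination information. For one channel this proves a conjecture of Zorzi.
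\end{abstract}

\section{Introduction}

Consider a stationary process with values in $\Rs^m$ whose spectrum is unknown. Two pieces of information about it are at hand. The first is a rational $m\times m$ prior spectral density $\Psi$. The second is the state covariance $\Sigma$ of a bank of filters $G(z)=(zI-A)^{-1}B$ fed by the process. Here $A\in\Rs^{n\times n}$ has its eigenvalues in the open unit disc, $B\in\Rs^{n\times m}$, and $(A,B)$ is reachable. In the THREE approach to spectral estimation \cite{BGL,GL}, the estimate is the spectral density $\Phi$ closest to $\Psi$ among those satisfying
\begin{equation}\label{constraint}
\int G\Phi G^*=\Sigma .
\end{equation}
An integral without limits is taken over the unit circle $\Ts$ with respect to $\mathrm d\vartheta/2\pi$. The estimate describes a finite dimensional system only if it is rational. One therefore looks for measures of closeness which give a rational $\Phi$ whose McMillan degree is bounded in advance.

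For $m=1$, Zorzi \cite{Z} treated the Alpha divergence with $\alpha=1-1/\nu$, where $\nu$ is a positive integer. He proved that every feasible problem has a unique solution, and that
\begin{equation}\label{scalar}
\Phi=\frac{\Psi}{(1+\frac1\nu G^*\Lambda G)^\nu},\qquad \deg\Phi\leq\deg\Psi+2n\nu ,
\end{equation}
for a suitable multiplier $\Lambda$. The case $\nu=1$ extends the Kullback--Leibler solution of Georgiou and Lindquist \cite{GL}. On the basis of simulations, Zorzi conjectured that these solutions converge uniformly, as $\nu\to\infty$, to the solution of minimum discrimination information (MinxEnt). For $m>1$ he considered the divergence built on $\tr\Phi^\alpha\Psi^{1-\alpha}$, and the analysis stopped at an implicit stationarity equation.

The multichannel problem was later described as intractable with this family \cite[Remark 3.1]{Ztau}, \cite[Section 2.1]{Zdual}, and the same stationarity equation is an obstacle in the recent work \cite{ZZ}. The exception is $\nu=2$. There Ferrante, Pavon and Ramponi \cite{FPR} replaced the trace formula by a different matrix version of the Hellinger distance and obtained rational solutions for all rational priors. For $\nu=1$, bounded degree is known when the prior is a scalar function times the identity \cite{BLN,G06}. Parametric families with a matrix prior are studied in \cite{ZB,Zhu}, without a variational principle. The Itakura--Saito, Beta and Tau divergences \cite{FMP,Zbeta,Ztau} do have multichannel theories, but they are different criteria already for $m=1$, and the Beta family requires $\Psi^{1/\nu}$ to be rational.

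The purpose of this paper is to determine for which $\nu$ the theorem of \cite{Z} extends to arbitrary matrix priors. As in \cite{FPR}, we keep the values of the divergence on commuting matrices and choose its values on the other pairs. Some change is necessary, since we show that the trace formula has non-rational solutions. We construct a suitable extension for every $\nu\geq2$, and we prove that none exists for $\nu=1$. We then show that the degree bound in \eqref{scalar} can hold for $m>1$ only if $\nu=2$, and we prove the convergence conjecture together with its multichannel version. The precise statement is Theorem \ref{main}.

\section{Feasibility conditions and McMillan degree}

Let $\Pm$ be the cone of positive definite Hermitian $m\times m$ matrices. Gradients refer to the trace inner product. Let $\Sm$ be the set of bounded and coercive measurable functions $\Phi:\Ts\to\Pm$ with $\Phi(\e^{-j\vartheta})=\overline{\Phi(\e^{j\vartheta})}$, identified when they agree almost everywhere. We call $\Sigma$ \emph{feasible} if
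\[
\Ic_\Sigma:=\{\Phi\in\Sm \mid \Phi\text{ satisfies \eqref{constraint}}\}
\]
is not empty. An algebraic test for feasibility is given in \cite{G02}.

Within the real symmetric $n\times n$ matrices, let $\Vc$ be the orthogonal complement of $\{\Lambda\mid G^*\Lambda G\equiv0\}$. Then $\int G\Phi G^*\in\Vc$ for all $\Phi\in\Sm$, and $\Lambda\mapsto\int\|G^*\Lambda G\|$ is a norm on $\Vc$.

The McMillan degree $\deg W$ of a rational matrix function counts its poles on the whole Riemann sphere. We set $\deg W=\infty$ if $W$ is not rational. We use the following standard facts, see \cite{K}.
\begin{itemize}
\item[(D1)] $\deg W_1W_2\leq\deg W_1+\deg W_2$ and $\deg W^{-1}=\deg W$. Adding a constant does not change the degree, and the degree of an entry of $W$ is at most $\deg W$. In particular, $\deg G^*\Lambda G\leq2n$.
\item[(D2)] Let $\delta(W)$ be the sum, over the points of the sphere, of the largest pole order among the entries of $W$. Then $\delta(W)\leq k$ if and only if $W=Y/\omega$, where the matrix $Y$ and the scalar $\omega$ are polynomials of degree at most $k$ in $z$. If $W$ is $m\times m$, then $\delta(W)\leq\deg W\leq m\,\delta(W)$.
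\item[(D3)] (Kronecker) If $W$ is continuous on $\Ts$ with Fourier coefficients $W_k$, then $\deg W$ is the sum of the ranks of the block Hankel matrices $[W_{i+l-1}]_{i,l\geq1}$ and $[W_{1-i-l}]_{i,l\geq1}$.
\end{itemize}

\begin{lemma}\label{hankel}
Let $W_\eps$, $0<\eps<\eps_0$, be continuous matrix functions on $\Ts$.
\begin{enumerate}
\item If $W_\eps\to W$ uniformly as $\eps\to0$, then $\deg W\leq\liminf_{\eps\to0}\deg W_\eps$.
\item If $W_\eps(\e^{j\vartheta})$ is real analytic in $(\eps,\vartheta)$ and $\sup_\eps\deg W_\eps=\infty$, then $W_\eps$ is rational for at most countably many $\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
A nonzero Hankel minor of $W$ remains nonzero for $W_\eps$ when $\eps$ is small, so the first claim follows from (D3). In the second case, for each $k$ some Hankel minor of order $k$ does not vanish identically in $\eps$. It is analytic, so it has countably many zeros. Outside the union of these zero sets, one of the two ranks is infinite.
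\end{proof}

\section{Spectrum approximation with a matrix Alpha divergence}

The scalar Alpha divergence with $\alpha=1-1/\nu$ is $\int\sigma_\nu(\Phi,\Psi)$, where
\[
\sigma_1(\phi,\psi)=\psi\log\frac\psi\phi-\psi+\phi,\qquad
\sigma_\nu(\phi,\psi)=\nu\phi+\frac{\nu}{\nu-1}\psi-\frac{\nu^2}{\nu-1}\phi^{1-\frac1\nu}\psi^{\frac1\nu}\quad(\nu\geq2).
\]

\begin{definition}\label{ext}
An \emph{extension of order $\nu$} is a function $d:\Pm\times\Pm\to\Rs$ of class $\mathcal C^2$ such that
\begin{itemize}
\item[(i)] the Hessian of $d(\Phi\|\Psi)$ with respect to $\Phi$ is positive definite;
\item[(ii)] $d(U\Phi U^*\|U\Psi U^*)=d(\overline\Phi\|\overline\Psi)=d(\Phi\|\Psi)$ for every unitary $U$;
\item[(iii)] $d(\Phi\|\Psi)=\sum_i\sigma_\nu(\phi_i,\psi_i)$ if $\Phi=\diag(\phi_i)$ and $\Psi=\diag(\psi_i)$.
\end{itemize}
\end{definition}

Condition (iii) says that uncorrelated channels contribute the sum of their scalar divergences. At a pair of diagonal matrices, invariance under diagonal unitaries forces $\nabla_\Phi d$ and $\nabla_\Psi d$ to be diagonal. Hence both gradients can be read off from (iii) at every commuting pair. In particular $d(\Psi\|\Psi)=0$ and $\nabla_\Phi d(\Psi\|\Psi)=0$. By (i), $d(\Phi\|\Psi)\geq0$, with equality only for $\Phi=\Psi$.

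\begin{problem}\label{pb}
Given a rational prior $\Psi\in\Sm$, a bank of filters $G$ and a feasible $\Sigma$, minimize $\int d(\Phi\|\Psi)$ over $\Phi\in\Ic_\Sigma$.
\end{problem}

\begin{theorem}\label{main}
Let $m$ and $\nu$ be positive integers.
\begin{enumerate}
\item If $\nu\geq2$, there is a real analytic extension of order $\nu$ for which every instance of Problem \ref{pb} has a unique solution $\Phi^\circ_\nu$. This solution is rational, and
\begin{equation}\label{bound0}
\deg\Phi^\circ_\nu\leq\deg\Psi+4n+m(\nu-2)\left[2n+\binom m2\deg\Psi\right].
\end{equation}
\item If $\nu=1$ and $m\geq2$, no extension admits a bound on the degree of the solution in terms of $m$, $n$ and $\deg\Psi$. Every real analytic extension has non-rational solutions, even with constant priors.
\item If $\nu\geq2$ and an extension admits a bound $c_1\deg\Psi+c_2$, with $c_1,c_2$ depending only on $m,n,\nu$, then $c_1\geq\min\{m,\nu-1\}$ already for $n=2m$.
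\item The extensions in point 1 can be modified, independently of $\Psi$, $G$ and $\Sigma$, so that in every instance
\[
\max_{\Ts}\|\Phi_\nu^\circ-\Phi_\infty^\circ\|=O(1/\nu),
\]
where $\Phi^\circ_\infty$ is the MinxEnt solution. The modification replaces $\binom m2$ by $(2\nu^4+1)\binom m2$ in \eqref{bound0}. It changes nothing when $m=1$.
\end{enumerate}
\end{theorem}

For $m=1$, the right-hand side of \eqref{bound0} is the bound $\deg\Psi+2n\nu$ of \cite{Z}. For $\nu=2$, it is the bound $\deg\Psi+4n$ for the Hellinger solution of \cite{FPR}.

Two lemmas will be used in several cases. The first is the usual Lagrangian sufficient condition.

\begin{lemma}\label{suff}
Let $d$ be of class $\mathcal C^2$ and convex in $\Phi$. Suppose that $\Phi^\circ\in\Ic_\Sigma$ and $\Lambda\in\Vc$ satisfy
\[
\nabla_\Phi d(\Phi^\circ\|\Psi)=-G^*\Lambda G\quad\text{on }\Ts,
\]
and that the Hessian in $\Phi$ is positive definite at these points. Then $\Phi^\circ$ is the unique solution to Problem \ref{pb}.
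\end{lemma}
\begin{proof}
For $\Phi\in\Ic_\Sigma$ we have $d(\Phi\|\Psi)\geq d(\Phi^\circ\|\Psi)-\tr[G^*\Lambda G(\Phi-\Phi^\circ)]$ pointwise, with strict inequality where $\Phi\neq\Phi^\circ$. The last term has zero integral by \eqref{constraint}.
\end{proof}

The second lemma shows that all extensions of order $\nu$ respond in the same way, to first order, to a perturbation of the prior $\Psi=I$. We use the bank of delays
\begin{equation}\label{delays}
G(z)=\begin{bmatrix}z^{-2}I_m\\ z^{-1}I_m\end{bmatrix},\qquad n=2m .
\end{equation}
For this bank, every function $C_0+C_1\cos\vartheta$ with real symmetric $C_0,C_1$ has the form $G^*\Lambda G$. Put
\[
\varphi_\nu(x)=\int_1^x s^{-\nu}\de s,\qquad
\ell_\nu(x,y)=\frac{\varphi_\nu(x)-\varphi_\nu(y)}{x-y}.
\]
Here and below, divided differences are extended by continuity to $x=y$.

\begin{lemma}\label{perturb}
Let $d$ be an extension of order $\nu\geq1$. Suppose that $Q=I+\frac1\nu G^*\Lambda G=\diag(q_1,\dots,q_m)$ is positive definite on $\Ts$. Let $E$ be a cosine polynomial with real symmetric coefficients. For small $\eps$ there is a feasible $\Sigma_\eps$ such that Problem \ref{pb} with prior $I+\eps E$ has a unique solution $\Phi_\eps$. It is continuous on $\Ts$, and
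\begin{equation}\label{linear}
\lim_{\eps\to0}\frac{\Phi_\eps-Q^{-\nu}}{\eps}=\big[\ell_\nu(q_i,q_l)E_{il}\big]_{i,l}\quad\text{uniformly on }\Ts.
\end{equation}
If $d$ is real analytic, then $\Phi_\eps(\e^{j\vartheta})$ is real analytic in $(\eps,\vartheta)$.
\end{lemma}
\begin{proof}
Reading off the gradients from (iii), we find for every $P\in\Pm$
\begin{equation}\label{grads}
\nabla_\Phi d(P^{-\nu}\|I)=\nu(I-P),\qquad \nabla_\Psi d(P^{-\nu}\|I)=\nu\varphi_\nu(P).
\end{equation}
Consider the equation $\nabla_\Phi d(\Phi_\eps\|I+\eps E)=\nu(I-Q)$. By (i) it has at most one solution at each $(\eps,\vartheta)$, and $\Phi_0=Q^{-\nu}$. The implicit function theorem and the compactness of $\Ts$ give a solution for all $\vartheta$ and all small $\eps$. It is of class $\mathcal C^1$ in $(\eps,\vartheta)$, and it is analytic if $d$ is. By (ii) and uniqueness, it is real and even in $\vartheta$, so $\Phi_\eps\in\Sm$. By Lemma \ref{suff}, it is the unique solution for $\Sigma_\eps:=\int G\Phi_\eps G^*$.

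Fix $\vartheta$. Let $\mathcal A$ and $\mathcal B$ be the derivatives of $\nabla_\Phi d$ with respect to $\Phi$ and $\Psi$ at $(Q^{-\nu},I)$. The derivative of $\Phi_\eps$ at $\eps=0$ is $-\mathcal A^{-1}\mathcal BE$. Let $\mathcal T$ and $\mathcal D$ be the derivatives of $P\mapsto P^{-\nu}$ and $P\mapsto\varphi_\nu(P)$ at $Q$. Differentiating \eqref{grads} and using the symmetry of second derivatives, we get
\[
\mathcal A\mathcal T=-\nu\,\mathrm{Id},\qquad \mathcal B^*\mathcal T=\nu\mathcal D .
\]
Thus $-\mathcal B^*\mathcal A^{-1}=\mathcal D$. By the Daleckii--Krein formula \cite[Theorem V.3.3]{B}, $\mathcal D$ multiplies the $(i,l)$ entry by $\ell_\nu(q_i,q_l)$. Both $\mathcal A$ and $\mathcal D$ are self-adjoint, so $-\mathcal A^{-1}\mathcal B=\mathcal D$. The limit is uniform because $\Phi_\eps$ is jointly $\mathcal C^1$.
\end{proof}

We now treat the cases $\nu=1$, $1<\nu<\infty$ and $\nu=\infty$ in turn.

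\section{Case $\nu=1$}

Let $m\geq2$ and let $G$ be as in \eqref{delays}. With $e_i$ the coordinate vectors, put
\begin{equation}\label{qE}
q(z)=2+\frac{z+z^{-1}}2,\qquad E_0=e_1e_2^T+e_2e_1^T .
\end{equation}
The next result is point 2 of Theorem \ref{main}.

\begin{theorem}\label{nu1}
Let $d$ be an extension of order $1$. There are feasible covariances $\Sigma_\eps$ such that the solutions $\Phi_\eps$ for the constant priors $I+\eps E_0$ satisfy $\deg\Phi_\eps\to\infty$ as $\eps\searrow0$. If $d$ is real analytic, then $\Phi_\eps$ is non-rational for all but countably many small $\eps>0$.
\end{theorem}
\begin{proof}
Lemma \ref{perturb} with $Q=\diag(q,1,\dots,1)$ and $E=E_0$ gives
\[
\frac{(\Phi_\eps)_{12}}{\eps}\longrightarrow\frac{\log q}{q-1}\quad\text{uniformly on }\Ts .
\]
The function $\log q$ is not rational, since $q'/q$ has simple poles and the derivative of a rational function has none. Both claims follow from (D1) and Lemma \ref{hankel}.
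\end{proof}

So the difficulty met in \cite[Section V]{FPR} with the multichannel Kullback--Leibler criterion persists for every choice of matrix divergence allowed by Definition \ref{ext}.

\section{Case $1<\nu<\infty$}

Throughout, $p:=\nu-1$. We define the divergence through its Legendre transform. The starting point is the function $Q\mapsto\tr(\Psi^{1/p}Q^{-1})^p$, which appears in the variational formula of Frank and Lieb \cite{FL} for the sandwiched R\'enyi divergence of \cite{MDSFT,WWY}. It is convex and rational in $Q$, but for $p>1$ it is not rational in $\Psi$. We avoid the root by writing $\Psi$ as an integral of $p$-th powers of rational functions of $\Psi$. These functions are even in the variable of integration, so the integrals can be evaluated by residues and no logarithms appear.

A \emph{profile} is a function
\begin{equation}\label{profile}
f(t)=\sum_{k=0}^r\frac{a_k}{1+b^{-2k}t^2},\qquad a_k>0,\quad b>1,\quad \int_0^\infty f(t)^p\de t=1 .
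\end{equation}
For point 1 of Theorem \ref{main} it suffices to take $r=0$, so that $f$ is a multiple of $1/(1+t^2)$. Larger values of $r$ are needed only in Section \ref{features}. For $\Psi\in\Pm$ let $S_t:=f(t\Psi^{-1})$. Then $S_t\in\Pm$ and $\int_0^\infty S_t^p\de t=\Psi$. For $Q\in\Pm$ define
\begin{equation}\label{FR}
F(Q,\Psi):=\frac1p\int_0^\infty\tr\big[(S_tQ^{-1})^p\big]\de t,\qquad
R(Q,\Psi):=\int_0^\infty Q^{-1}(S_tQ^{-1})^p\de t .
\end{equation}
The integrands are polynomials in the entries of $Q^{-1}$ with integrable coefficients. We may therefore differentiate under the integral sign, which gives $R=-\nabla_QF$. The second integrand equals $Q^{-1/2}(Q^{-1/2}S_tQ^{-1/2})^pQ^{-1/2}$, so $R\in\Pm$. Our divergence is
\begin{equation}\label{dnu}
d_\nu(\Phi\|\Psi):=\nu\tr\Phi+\frac{\nu}{p}\tr\Psi-\nu\min_{Q\in\Pm}\big\{\tr\Phi Q+F(Q,\Psi)\big\}.
\end{equation}

We first show that $F$ and $R$ are rational in $\Psi$. For $x=(x_1,\dots,x_s)$ let
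\[
\Delta_s(x):=\prod_{i<l}\ \prod_{k=-r}^r(x_i+b^kx_l).
\]
This polynomial is symmetric because $\prod_{k=-r}^r b^k=1$. Let $\Delta(\Psi)$ be the value of $\Delta_m$ at the eigenvalues $\psi_1,\dots,\psi_m$ of $\Psi$. It is a homogeneous polynomial of degree $(2r+1)\binom m2$ in the entries of $\Psi$, and it is positive on $\Pm$. Write $\Psi_{(i)}$ for the Kronecker product of $p$ factors, with $\Psi$ in position $i$ and $I$ elsewhere.

\begin{lemma}\label{rational}
There is a matrix $P(\Psi)$ of homogeneous polynomials of degree $D:=(p-1)(2r+1)\binom m2$ in the entries of $\Psi$ such that, on $\Pm$,
\[
K(\Psi):=\Psi_{(1)}^{-1}\int_0^\infty S_t^{\otimes p}\de t=\frac{P(\Psi)}{\Delta(\Psi)^{p-1}} .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: scalar integrals.} Let $\mu_1,\dots,\mu_s$ be positive integers with sum $p$, and set
\[
\kappa_\mu(x):=\frac1{x_1}\int_0^\infty\prod_{i=1}^s f(t/x_i)^{\mu_i}\de t,\qquad x\in(0,\infty)^s .
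\]
We claim that $\Delta_s^{p-1}\kappa_\mu$ is a polynomial. By continuity we may assume that the numbers $b^kx_i$, $0\leq k\leq r$, $1\leq i\leq s$, are distinct. The integrand is even, rational and $O(t^{-2})$. Hence the integral is $\pi j$ times the sum of the residues at the points $jb^kx_i$. With $t=jx_iu$, the residue at $jb^kx_i$ becomes
\[
jx_i\operatorname*{Res}_{u=b^k}\left[f(ju)^{\mu_i}\prod_{l\neq i}\left(\sum_{k'=0}^r\frac{a_{k'}x_l^2}{x_l^2-b^{-2k'}u^2x_i^2}\right)^{\mu_l}\right].
\]
The factor $f(ju)^{\mu_i}$ does not depend on $x$ and has a pole of order $\mu_i$. So the last residue is a linear combination, with constant coefficients, of the derivatives of order less than $\mu_i$ of the product at $u=b^k$. In these derivatives, each factor $x_l^2-b^{2(k-k')}x_i^2$ occurs in the denominator with exponent at most $\mu_l+\mu_i-1\leq p-1$. Therefore $\kappa_\mu$ is rational, and its denominator divides
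\[
x_1\,\Delta_s(x)^{p-1}\prod_{i<l}\ \prod_{k=-r}^r(x_i-b^kx_l)^{p-1}.
\]
On the other hand, $0\leq\kappa_\mu\leq f(0)^{p-1}\int_0^\infty f(t)\de t$ on the positive orthant. Each of the hyperplanes $x_1=0$ and $x_i=b^kx_l$ has a non-empty relatively open subset in the closure of the orthant. If the corresponding factor remained in the reduced denominator, then $\kappa_\mu$ would be unbounded near a generic point of that subset. So these factors cancel, and the claim follows.

\emph{Step 2: matrix arguments.} Let $\kappa$ be the function $\kappa_\mu$ with $s=p$ and $\mu=(1,\dots,1)$. The matrices $\Psi_{(i)}$ commute, and diagonalizing $\Psi\in\Pm$ shows that $K(\Psi)=\kappa(\Psi_{(1)},\dots,\Psi_{(p)})$. This formula extends $K$ to a rational function on $\mathbb C^{m\times m}$, homogeneous of degree zero. The eigenvalues of $\Psi_{(i)}+b^k\Psi_{(l)}$ have the form $\psi_{i'}+b^k\psi_{l'}$. Hence, by Step 1, $K$ is regular outside the hypersurface
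\[
\mathcal Z:=\{\Psi\in\mathbb C^{m\times m}\mid \Delta(\Psi)\det\Psi=0\}.
\]
Put $P:=\Delta^{p-1}K$. Near a complex matrix with distinct eigenvalues, the eigenvalues $\psi_i$ and the spectral projections $\Pi_i$ are holomorphic. There, off $\mathcal Z$,
\[
P(\Psi)=\sum_{i_1,\dots,i_p}\Delta(\Psi)^{p-1}\kappa(\psi_{i_1},\dots,\psi_{i_p})\,\Pi_{i_1}\otimes\cdots\otimes\Pi_{i_p}.
\]
Group equal indices and apply Step 1: every coefficient is a polynomial in $\psi_1,\dots,\psi_m$. Thus $P$ has no pole at any matrix with distinct eigenvalues.

The matrices in $\mathcal Z$ with distinct eigenvalues are dense in $\mathcal Z$. Indeed, we can perturb the diagonal of a triangular form while keeping one relation $\psi_i=0$ or $\psi_i+b^kx=0$, where $x$ is another eigenvalue. If an entry of $P$ were not a polynomial, its polar set would contain an irreducible component of $\mathcal Z$, and hence a non-empty relatively open subset of $\mathcal Z$. This is impossible. So $P$ is a polynomial, and it is homogeneous of degree $D$.
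\end{proof}

\begin{proposition}\label{isext}
The function $d_\nu$ is a real analytic extension of order $\nu$. The Hessian of $F$ in $Q$ is positive definite, and for all $Q,\Psi\in\Pm$
\begin{equation}\label{legendre}
\nabla_\Phi d_\nu\big(R(Q,\Psi)\,\|\,\Psi\big)=\nu(I-Q).
\end{equation}
\end{proposition}
\begin{proof}
By Lemma \ref{rational}, $F$ is real analytic on $\Pm\times\Pm$. We have $\tr[(S_tQ^{-1})^p]=\tr Z^{-p}$, where $Z=S_t^{-1/2}QS_t^{-1/2}$. The second derivative of $\frac1p\tr Z^{-p}$ in a Hermitian direction $E\neq0$ is
\[
\sum_{k=1}^{\nu}\tr\big(Z^{-k}EZ^{-(\nu+1-k)}E\big)>0 .
\]
Hence $\nabla_Q^2F$ is positive definite. If $\Psi\geq cI$ with $c>0$, then $S_t\geq f(t/c)I$, because $f$ is decreasing. The eigenvalues of $Q^{-1/2}S_tQ^{-1/2}$ increase with $S_t$, so
\begin{equation}\label{barrier}
F(Q,\Psi)\geq\frac cp\tr Q^{-p}.
\end{equation}
It follows that the minimum in \eqref{dnu} is attained at exactly one point $Q$, which is characterized by $R(Q,\Psi)=\Phi$. By the implicit function theorem, $Q$ is analytic in $(\Phi,\Psi)$, and its derivative in $\Phi$ is $-(\nabla^2_QF)^{-1}$. Differentiating \eqref{dnu} gives \eqref{legendre}. The Hessian of $d_\nu$ in $\Phi$ is then $\nu(\nabla_Q^2F)^{-1}$, which proves (i).

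Property (ii) is inherited from $F$. If $Q$ commutes with $\Psi$, then $F=\frac1p\tr\Psi Q^{-p}$ and $R=\Psi Q^{-\nu}$. For diagonal $\Phi$ and $\Psi$, the minimum point is therefore $Q=(\Psi\Phi^{-1})^{1/\nu}$. Substituting it in \eqref{dnu} gives (iii).
\end{proof}

In view of \eqref{legendre} and Lemma \ref{suff}, the optimal form and the set of admissible multipliers are
\begin{equation}\label{form}
\Phi_\nu(\Lambda):=R(Q_\Lambda,\Psi),\qquad Q_\Lambda:=I+\tfrac1\nu G^*\Lambda G,\qquad
\Lc_\nu:=\{\Lambda\in\Vc\mid Q_\Lambda>0\text{ on }\Ts\}.
\end{equation}
For $\Lambda\in\Lc_\nu$, the function $\Phi_\nu(\Lambda)$ is continuous and positive definite, and it inherits the conjugation symmetry of $Q_\Lambda$ and $\Psi$. So it belongs to $\Sm$.

\begin{proposition}\label{degree}
For $\Lambda\in\Lc_\nu$, the function $\Phi_\nu(\Lambda)$ is rational and
\[
\deg\Phi_\nu(\Lambda)\leq\deg\Psi+4n+m(\nu-2)\left[2n+(2r+1)\binom m2\deg\Psi\right].
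\]
\end{proposition}
\begin{proof}
Let $X=Q_\Lambda^{-1}$, so that $\delta(X)\leq\deg X\leq2n$. We have
\[
\Phi_\nu(\Lambda)=X\Psi MX,\qquad M:=\Psi^{-1}\int_0^\infty S_t(XS_t)^{p-1}\de t .
\]
Each entry of $M$ is a sum of products of one entry of $K(\Psi)$ and $p-1$ entries of $X$. By (D2), $\Psi=Y/\omega$ with polynomials of degree at most $\deg\Psi$. Homogeneity gives $K(\Psi)=P(Y)/\Delta(Y)^{p-1}$, so $\delta(K(\Psi))\leq D\deg\Psi$. Hence
\[
\deg M\leq m\,\delta(M)\leq m\big[D\deg\Psi+2n(p-1)\big],
\]
and the bound follows from (D1).
\end{proof}

To find the multiplier, we minimize the dual functional
\[
J_\nu(\Lambda):=\nu\int F(Q_\Lambda,\Psi)+\tr\Lambda\Sigma
\]
over the open convex set $\Lc_\nu$. Once \eqref{barrier} is available, the argument follows the scheme of \cite{FPR,Z}.

\begin{theorem}\label{exist}
The functional $J_\nu$ is smooth and strictly convex, and it has a unique minimum point $\Lambda_\nu^\circ\in\Lc_\nu$. The function $\Phi_\nu^\circ:=\Phi_\nu(\Lambda_\nu^\circ)$ is the unique solution to Problem \ref{pb} with $d=d_\nu$.
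\end{theorem}
\begin{proof}
The integrand is smooth on $\Lc_\nu\times\Ts$, so $J_\nu$ is smooth. Its gradient in $\Vc$ is
\begin{equation}\label{gradJ}
\nabla J_\nu(\Lambda)=\Sigma-\int G\Phi_\nu(\Lambda)G^* .
\end{equation}
Strict convexity follows from Proposition \ref{isext}, since $\Lambda\mapsto G^*\Lambda G$ is injective on $\Vc$. We show that the set $\mathcal K:=\{\Lambda\in\Lc_\nu\mid J_\nu(\Lambda)\leq J_\nu(0)\}$ is compact.

Choose $\Omega\in\Ic_\Sigma$ and $\mu>0$ with $\Omega\geq\mu I$. Since $F\geq0$,
\[
J_\nu(\Lambda)\geq\tr\Lambda\Sigma=\nu\int\tr\Omega(Q_\Lambda-I)\geq\nu\mu\int\|Q_\Lambda\|-\nu\int\tr\Omega .
\]
Thus $\int\|G^*\Lambda G\|$ is bounded on $\mathcal K$, and $\mathcal K$ is bounded.

Now let $\Lambda_k\in\mathcal K$ tend to $\Lambda\notin\Lc_\nu$. Then $Q_\Lambda\geq0$, and $v^*Q_\Lambda(\e^{j\vartheta_0})v=0$ for some $\vartheta_0$ and some unit vector $v$. Hence $0\leq v^*Q_\Lambda v\leq C|\vartheta-\vartheta_0|$. By Fatou's lemma,
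\[
\liminf_k\int\tr Q_{\Lambda_k}^{-p}\geq\liminf_k\int(v^*Q_{\Lambda_k}v)^{-p}\geq\int(v^*Q_\Lambda v)^{-p}=\infty .
\]
By \eqref{barrier} and the coercivity of $\Psi$, this gives $J_\nu(\Lambda_k)\to\infty$, a contradiction. So $\mathcal K$ is closed.

The minimum is therefore attained in the open set $\Lc_\nu$, and \eqref{gradJ} vanishes there. This means that $\Phi^\circ_\nu\in\Ic_\Sigma$. Equation \eqref{legendre} and Lemma \ref{suff} complete the proof.
\end{proof}

Taking $r=0$, we have proved point 1 of Theorem \ref{main}.

\begin{remark}
If $\Psi=\psi I$ with $\psi$ scalar, then $R=\psi Q^{-\nu}$ for every profile. In particular, for $m=1$ we recover \eqref{scalar}. For $\nu=2$ we have $F=\tr\Psi Q^{-1}$ and $R=Q^{-1}\Psi Q^{-1}$, which is the solution of \cite{FPR}. For $\nu=3$ and $r=0$ we find $\kappa(x_1,x_2)=2x_2/(x_1+x_2)$. So $R=Q^{-1}WQ^{-1}$, where $W$ solves the Lyapunov equation $\Psi^{-1}W+W\Psi^{-1}=2Q^{-1}$. With two channels this reads
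\[
R=\frac{Q^{-1}\Psi Q^{-1}\Psi Q^{-1}+(\det\Psi)\,Q^{-3}}{\tr\Psi}.
\]
\end{remark}

Let us compare $d_\nu$ with the matrix divergence considered in \cite{Z}, namely
\[
\hat d_\nu(\Phi\|\Psi)=\tr\left[\nu\Phi+\frac\nu p\Psi-\frac{\nu^2}{p}\Phi^{\alpha}\Psi^{1-\alpha}\right],\qquad\alpha=1-\frac1\nu .
\]
The two agree on commuting pairs, but $\hat d_\nu$ cannot be used in Theorem \ref{main}.

\begin{proposition}
For every $m\geq2$ and $\nu\geq2$, some instances of Problem \ref{pb} with $d=\hat d_\nu$ have a unique solution which is not rational.
\end{proposition}
\begin{proof}
The function $\hat d_\nu$ is analytic and satisfies (ii) and (iii). It is convex in $\Phi$ because $x^\alpha$ is operator concave. Differentiating $\nabla_\Phi\hat d_\nu(\Psi\|\Psi)=0$ shows that, at $\Phi=\Psi$, the Hessian in $\Phi$ is the negative of the mixed second derivative. For diagonal $\Psi$, by the Daleckii--Krein formula, this Hessian multiplies the $(i,l)$ entry by
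\[
\frac{\nu^2}{p}\,\frac{(\psi_i^\alpha-\psi_l^\alpha)(\psi_i^{1-\alpha}-\psi_l^{1-\alpha})}{(\psi_i-\psi_l)^2}>0 .
\]
Take $G$, $q$ and $E_0$ from \eqref{delays} and \eqref{qE}, and let $\Psi=\diag(q,1,\dots,1)$. For small $\eps$, the implicit function theorem gives $\Phi_\eps\in\Sm$, analytic in $(\eps,\vartheta)$, with $\Phi_0=\Psi$ and $\nabla_\Phi\hat d_\nu(\Phi_\eps\|\Psi)=\eps E_0$. By Lemma \ref{suff}, it is the unique solution for $\Sigma=\int G\Phi_\eps G^*$. Moreover,
\[
\frac{(\Phi_\eps)_{12}}\eps\longrightarrow\frac p{\nu^2}\,\frac{(q-1)^2}{q+1-q^{1/\nu}-q^{1-1/\nu}}\quad\text{uniformly on }\Ts .
\]
Continue $q^{1/\nu}+q^{1-1/\nu}$ along the real axis from $z=-1$ to the simple zero $z=\sqrt3-2$ of $q$. It vanishes there to the non-integer order $1/\nu$. So the limit is not rational, and Lemma \ref{hankel} gives the claim.
\end{proof}

\section{Case $\nu=\infty$}\label{infinity}

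The MinxEnt problem is Problem \ref{pb} with
\[
d_\infty(\Phi\|\Psi)=\tr[\Phi(\log\Phi-\log\Psi)-\Phi+\Psi].
\]
Its exponential solution is due to Georgiou \cite{G06}. We derive the facts about it that we need. Since $\nabla_\Phi d_\infty=\log\Phi-\log\Psi$, the Hessian in $\Phi$ is positive definite. The optimal form and the dual functional are
\[
\Phi_\infty(\Lambda):=\e^{\log\Psi-G^*\Lambda G},\qquad J_\infty(\Lambda):=\int\tr\Phi_\infty(\Lambda)+\tr\Lambda\Sigma,\qquad\Lambda\in\Vc .
\]
Formula \eqref{gradJ} holds with $\nu=\infty$. The Hessian of $J_\infty$ is positive definite, because the divided differences of the exponential are positive.

Let $\Omega\in\Ic_\Sigma$ with $\Omega\geq\mu I$, and put $H=G^*\Lambda G$. Apply the inequality $d_\infty(\Phi\|\Phi_\infty(\Lambda))\geq0$ pointwise to $\Phi=\Omega-\frac\mu2\operatorname{sign}H$. It gives
\[
\tr\Phi_\infty(\Lambda)+\tr\Omega H\geq\tr[\Phi-\Phi\log\Phi+\Phi\log\Psi]+\frac\mu2\tr|H| .
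\]
The first term on the right is bounded independently of $\Lambda$. Thus $J_\infty(\Lambda)\to\infty$ as $\|\Lambda\|\to\infty$, and $J_\infty$ has a unique minimum point $\Lambda^\circ_\infty$. By Lemma \ref{suff}, $\Phi^\circ_\infty:=\Phi_\infty(\Lambda^\circ_\infty)$ is the unique MinxEnt solution.

\section{Degree and convergence of the family of solutions}\label{features}

We begin with point 3 of Theorem \ref{main}, which follows by letting $N\to\infty$ in the next result. Together with Theorem \ref{nu1}, it shows that for $m\geq2$ the bound $\deg\Psi+2n\nu$ is attainable only when $\nu=2$.

\begin{theorem}
Let $d$ be an extension of order $\nu\geq2$ and let $G$ be as in \eqref{delays}. For each $N\geq1$ there is an instance of Problem \ref{pb} with $\deg\Psi=2N$ whose solution has degree at least $2N\min\{m,\nu-1\}$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{perturb} with $Q=\diag(1/x_i)$, where the $x_i$ are distinct positive constants, and with $E=(z^N+z^{-N})\mathbf 1\mathbf 1^T$, where $\mathbf 1=(1,\dots,1)^T$. For $\eps\neq0$ the prior has degree $2N$. The limit in \eqref{linear} is $(z^N+z^{-N})L$, where
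\[
L_{il}=\frac{x_ix_l}{p}\,\frac{x_i^p-x_l^p}{x_i-x_l}.
\]
Since $Q$ is constant, Lemma \ref{hankel} gives $\deg\Phi_\eps\geq2N\rank L$ for small $\eps>0$.

It remains to see that the Loewner matrix $[(x_i^p-x_l^p)/(x_i-x_l)]_{i,l\leq k}$ is nonsingular for $k=\min\{m,p\}$. This is known \cite{BFJ}, and we recall a proof. If a real vector $c$ lies in its kernel, then the polynomial
\[
\prod_{i\leq k}(x-x_i)\sum_{l\leq k}c_l\frac{x^p-x_l^p}{x-x_l}=x^pu(x)-v(x),\qquad u(x)=\sum_{l\leq k}c_l\prod_{i\leq k,\ i\neq l}(x-x_i),
\]
has at least a double zero at each of $x_1,\dots,x_k$. It has at most $2k$ terms, since $u$ and $v$ have degree less than $k$. By Descartes' rule of signs it vanishes identically. As $p\geq k$, we get $u=0$, and so $c=0$.
\end{proof}

We turn to point 4. For the rest of the section, $d_\nu$ is built on the profile with
\begin{equation}\label{wide}
r=\nu^4,\qquad b=\e^h,\qquad h=\nu^{-2},\qquad a_k=a_0b^{-k/p},
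\end{equation}
where $a_0$ is fixed by the normalization in \eqref{profile}. Proposition \ref{degree} then gives the degree bound stated in point 4. For $x>0$, the function $\rho_x(t):=f(t/x)^p/x$ is a probability density on $(0,\infty)$. The choice \eqref{wide} makes it nearly independent of $x$.

\begin{lemma}\label{flat}
For all $\nu$ larger than an absolute constant and all $x,y>0$,
\[
\int_0^\infty|\rho_x(t)-\rho_y(t)|\de t\leq\frac{2+24\,|\log(x/y)|}{\nu}.
\]
\end{lemma}
\begin{proof}
Let $\chi(u)=\e^{u/p}/(1+\e^{2u})$, $g(u)=\sum_{k=0}^r\chi(u-kh)$ and $w=g^p$. Then $\e^{u/p}f(\e^u)=a_0g(u)$. With $t=\e^u$ and $s=|\log(x/y)|$, the integral equals $\|w(\cdot+s)-w\|_1/\|w\|_1$, where the norms are those of $L^1(\Rs)$. Note that
\[
|\chi'|\leq2\chi,\qquad\chi(u)\leq\e^{-|u|/p},\qquad\|\chi\|_1\geq p/2 .
\]

The function $\tilde g(u)=\sum_{k\in\mathbb Z}\chi(u-kh)$ has period $h$ and mean $\gamma:=\|\chi\|_1/h\geq p/(2h)$. Since $|\tilde g'|\leq2\tilde g$, we have $\e^{-2h}\gamma\leq\tilde g\leq\e^{2h}\gamma$. As $rh=\nu^2$, for $\nu^2/3\leq u\leq2\nu^2/3$ we have
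\[
0\leq\tilde g(u)-g(u)\leq2\e^{-\nu/3}\sum_{k\geq1}\e^{-kh/p}\leq4\gamma\e^{-\nu/3}.
\]
On that interval, $w\geq\gamma^p(\e^{-2h}-4\e^{-\nu/3})^p\geq\gamma^p/2$ for large $\nu$. Thus $\|w\|_1\geq\gamma^p\nu^2/6$.

Next, $g(u+h)-g(u)=\chi(u+h)-\chi(u-rh)$. Together with $g\leq\e^{2h}\gamma$, this yields
\[
\|w(\cdot+h)-w\|_1\leq p(\e^{2h}\gamma)^{p-1}\cdot2h\gamma\leq4ph\gamma^p\leq\frac{24h}{\nu}\|w\|_1 .
\]
Finally $|w'|\leq2pw$, so a shift by less than $h$ changes $w$ by at most $2ph\|w\|_1\leq\frac2\nu\|w\|_1$ in norm. Split the shift by $s$ into $\lfloor s/h\rfloor$ shifts by $h$ and one shorter shift to conclude.
\end{proof}

\begin{proposition}\label{formconv}
Let $\mathcal U\subset\Vc$ be bounded. There is a constant $C$ such that, for large $\nu$, we have $\mathcal U\subset\Lc_\nu$ and
\[
\max_\Ts\|\Phi_\nu(\Lambda)-\Phi_\infty(\Lambda)\|\leq C/\nu\qquad\text{for all }\Lambda\in\mathcal U .
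\]
\end{proposition}
\begin{proof}
We use the operator norm, and all estimates are uniform on $\mathcal U\times\Ts$. The function $H=G^*\Lambda G$ is bounded. So for large $\nu$ the matrix $X=(I+H/\nu)^{-1}$ is positive definite and $\|X\|^\nu=O(1)$. The matrices $\Psi^{1/p}X$ and $\e^{(\log\Psi-H)/p}$ have norm $1+O(1/\nu)$ and differ by $O(1/\nu^2)$. Telescoping their $p$-th powers, as in the Lie product formula, gives
\begin{equation}\label{lie}
T:=X(\Psi^{1/p}X)^p=\Phi_\infty(\Lambda)+O(1/\nu).
\end{equation}

Let $\rho_+(t)$ and $\rho_-(t)$ be the largest and the smallest of the numbers $\rho_{\psi_i}(t)$. The eigenvalues of $S_t$ are $(\psi_i\rho_{\psi_i}(t))^{1/p}$. Hence
\[
S_t=\rho_+^{1/p}\Psi^{1/p}V_t,\qquad\xi^{1/p}I\leq V_t\leq I,\qquad\xi:=\rho_-/\rho_+ .
\]
We have $p\|I-V_t\|\leq-\log\xi$, and $\min\{2,-\log\xi\}\leq3(1-\xi)$ for $0<\xi\leq1$. Comparing the two products directly, or replacing the factors $V_t$ by $I$ one at a time, we obtain
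\[
\|X(S_tX)^p-\rho_+T\|\leq\rho_+\|X\|^\nu\|\Psi\|\min\{2,p\|I-V_t\|\}\leq3\|X\|^\nu\|\Psi\|(\rho_+-\rho_-).
\]
Since $\Psi$ is bounded and coercive, Lemma \ref{flat} gives
\[
0\leq\int_0^\infty\rho_+\de t-1\leq\int_0^\infty(\rho_+-\rho_-)\de t\leq\sum_{i<l}\int_0^\infty|\rho_{\psi_i}-\rho_{\psi_l}|\de t=O(1/\nu).
\]
Integrating in $t$, we find $\Phi_\nu(\Lambda)=T+O(1/\nu)$. The claim follows from \eqref{lie}.
\end{proof}

For $m=1$, convergence at a fixed multiplier was proved in \cite{Z}. The conjecture concerns the optimal multipliers, which depend on $\nu$. The next theorem settles it and completes the proof of Theorem \ref{main}.

\begin{theorem}\label{conv}
As $\nu\to\infty$, we have $\Lambda_\nu^\circ=\Lambda_\infty^\circ+O(1/\nu)$, and $\Phi^\circ_\nu=\Phi^\circ_\infty+O(1/\nu)$ uniformly on $\Ts$. If $m=1$, then, uniformly on $\Ts$,
\begin{equation}\label{expansion}
\frac{\Phi^\circ_\nu}{\Phi^\circ_\infty}=1+\frac{H^2-\Pi(H^2)}{2\nu}+O(\nu^{-2}).
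\end{equation}
Here $H=G^*\Lambda_\infty^\circ G$, and $\Pi$ is the orthogonal projection of the real space $L^2(\Phi^\circ_\infty\de\vartheta)$ onto $\{G^*\Lambda G\mid\Lambda\in\Vc\}$.
\end{theorem}
\begin{proof}
Let $\mathcal U$ be the closed Euclidean unit ball of $\Vc$ centered at $\Lambda_\infty^\circ$. By Section \ref{infinity}, the Hessian of $J_\infty$ is bounded below on $\mathcal U$ by some $\lambda>0$. By \eqref{gradJ} and Proposition \ref{formconv}, there is $C>0$ with $\|\nabla J_\nu-\nabla J_\infty\|\leq C/\nu$ on $\mathcal U$ for large $\nu$. Let $\tau=2C/(\lambda\nu)$, which is less than $1$ for large $\nu$. If $\|\Lambda-\Lambda_\infty^\circ\|=\tau$, then
\[
\langle\nabla J_\nu(\Lambda),\Lambda-\Lambda_\infty^\circ\rangle\geq\lambda\tau^2-C\tau/\nu>0 .
\]
So the minimum of $J_\nu$ over the ball of radius $\tau$ is attained in its interior. By convexity, the minimum point is $\Lambda^\circ_\nu$. This proves the first claim. The second follows from Proposition \ref{formconv}, because $\Lambda\mapsto\Phi_\infty(\Lambda)$ is Lipschitz on $\mathcal U$ in the uniform norm.

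Let $m=1$, $H_\nu=G^*\Lambda^\circ_\nu G=H+O(1/\nu)$ and $\eta_\nu=\Phi^\circ_\nu/\Phi^\circ_\infty-1$. Then
\[
\eta_\nu=\exp\big(H-\nu\log(1+H_\nu/\nu)\big)-1=H-H_\nu+\frac{H^2}{2\nu}+O(\nu^{-2}).
\]
Both solutions satisfy \eqref{constraint}, so $\Pi\eta_\nu=0$. The operator $\mathrm{Id}-\Pi$ annihilates $H-H_\nu$. It is bounded in the uniform norm, because $\Pi$ projects onto a finite dimensional space of continuous functions. Applying it to the last display gives \eqref{expansion}.
\end{proof}

\begin{remark}
By \eqref{expansion}, the rate $1/\nu$ is exact for $m=1$ unless $H^2$ has the form $G^*\Lambda G$. For a bank of $n$ delays, it is therefore exact whenever the cosine polynomial $H$ has degree greater than $(n-1)/2$.
\end{remark}

\section{Conclusion}

Within the class of Definition \ref{ext}, the rational approximation theorem of \cite{Z} extends to several channels and arbitrary rational matrix priors exactly when $\nu\geq2$. The solution is obtained from a strictly convex problem in finitely many variables, and its degree can be kept linear in $\nu$, $n$ and $\deg\Psi$. The scalar solutions converge uniformly to the MinxEnt solution at rate $1/\nu$, as conjectured in \cite{Z}. The same holds for several channels with the profiles \eqref{wide}, for which the degree is $O(\nu^5)$. We have not determined the best coefficient of $\deg\Psi$ for $m\geq2$ and $\nu\geq3$. It lies between $\min\{m,\nu-1\}$ and $1+m\binom m2(\nu-2)$.

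\end{document}
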